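# Identifiable Latent Additive Noise Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning asks when latent causal variables can be recovered from a nonlinear mixture. The main theorem of Liu et al. (2024a) asserts that latent additive noise models are identifiable up to permutation and scaling if the noise varies sufficiently and each variable loses its parents in some environment. We show that this statement is false, so it cannot be proved at its printed strength. The counterexample consists of two Gaussian models with the same graph and the same mechanisms. We then prove the same conclusion under additional assumptions, each addressing a step that the original argument takes for granted, and show that none can be omitted. The proof is short and self-contained: a likelihood ratio identifies the noise, and a conditional median identifies the causal variables. It also yields partial identifiability and, for crossed experimental designs, identifiability with unknown order and unknown intervention targets.

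## 1 Introduction

Causal representation learning (CRL) seeks the hidden causal variables behind observed data (Schölkopf et al., 2021). Its basic theoretical question is identifiability: must two models that explain the data equally well have the same latent variables?

Changes across environments are a main source of positive answers. They identify independent sources in nonlinear ICA (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020; Sorrenson et al., 2020). They have since been applied to linear Gaussian latent models (Liu et al., 2026), polynomial models (Liu et al., 2024b), and general additive noise models (Liu et al., 2024a). We study Theorem 3.1 of the last paper. Appendix B discusses further related work.

**Remaining Challenges.** The only proof of that theorem known to us is the original one. It imports a nonlinear ICA theorem, expands the structural equations recursively, and compares products of Jacobian matrices entry by entry. It also uses properties that its hypotheses do not supply. For instance, it treats the noise as one fixed function of the observation, although this function changes whenever a mechanism changes.

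**Contributions.** *On the negative side*, we refute the theorem as stated (Example 3.2). *On the positive side*, we prove a corrected version (Theorem 3.3) for all five noise families named in the original proof. Our proof invokes no earlier identifiability result. A single conditioning argument replaces the recursive expansion and the Jacobian comparison.

## 2 Latent Additive Noise Models with Changing Mechanisms

An observation $\mathbf x$ lies in an open set $\mathcal X\subseteq\mathbb R^\ell$ and comes with an environment label $\mathbf u$. The latent variables $z_1,\dots,z_\ell$ are the nodes of a directed acyclic graph, and $\mathrm{pa}_i$ denotes the parents of $z_i$.

**Data Generation Process.** In environment $\mathbf u$,

$$p(\mathbf n\mid\mathbf u)=\prod_i \frac{q_i(n_i)}{Z_i(\mathbf u)}\exp\big(\eta_i(\mathbf u)^\top T_i(n_i)\big),\tag{1}$$

$$z_i=g_i^{\mathbf u}(\mathrm{pa}_i)+n_i,\tag{2}$$

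$$\mathbf x=\mathbf f(\mathbf z).\tag{3}$$

- In Eq. (1), $n_i$ takes values in an open interval $I_i$, and $T_i$ and $\eta_i$ have two components each. We stack them into $\mathbf T,\boldsymbol\eta\in\mathbb R^{2\ell}$. The factor $q_i$ is $1$, except that $q_i(t)=t^{-3/2}$ for inverse Gaussian noise.
- In Eq. (2), the *mechanisms* $g_i^{\mathbf u}$ are smooth.
- In Eq. (3), the mixing function $\mathbf f$ is shared by all environments.

| Family | $I_i$ | $T_i(t)$ | $\det(T_i',T_i'')$ |
|---|---|---|---|
| Gaussian | $\mathbb R$ | $(t,\ t^2)$ | $2$ |
| Gamma | $(0,\infty)$ | $(t,\ \log t)$ | $-t^{-2}$ |
| Inverse Gaussian | $(0,\infty)$ | $(t,\ 1/t)$ | $2t^{-3}$ |
| Inverse Gamma | $(0,\infty)$ | $(1/t,\ \log t)$ | $-t^{-4}$ |
| Beta | $(0,1)$ | $(\log t,\ \log(1-t))$ | $-t^{-2}(1-t)^{-2}$ |

*Table 1. The noise families named in the original proof.*

An *estimated model* is a second model of this form, written with hats, that gives the same $p(\mathbf x\mid\mathbf u)$ for every $\mathbf u$. We compare $\mathbf z=\mathbf f^{-1}(\mathbf x)$ and $\hat{\mathbf z}=\hat{\mathbf f}^{-1}(\mathbf x)$ as functions on $\mathcal X$.

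## 3 Identifiability Results

Section 3.1 refutes the original statement, and Section 3.2 corrects it. Section 3.3 treats individual nodes. Section 3.4 removes the need to know the order and the intervention targets in a special design.

### 3.1 Unidentifiability under the Original Assumptions

Liu et al. (2024a) make three assumptions.

- **(i)** The mixing functions $\mathbf f,\hat{\mathbf f}:\mathbb R^\ell\to\mathcal X$ are smooth and invertible. We take this to include smooth inverses, since the original proof differentiates them.
- **(ii)** There are environments $\mathbf u_0,\dots,\mathbf u_{2\ell}$ for which the matrix $\mathbf L$ with columns $\boldsymbol\eta(\mathbf u_l)-\boldsymbol\eta(\mathbf u_0)$, $1\le l\le 2\ell$, is invertible.
- **(iii)** For each $i$ there is an environment $\mathbf v_i$ in which all partial derivatives of $g_i^{\mathbf v_i}$ vanish, so that $g_i^{\mathbf v_i}$ is constant.

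**Claim 3.1** (Liu et al., 2024a, Theorem 3.1). *Under (i)–(iii), each $z_i$ is an affine function of exactly one $\hat z_j$.*

The following example disproves the claim.

**Example 3.2 (Same Mechanisms, Different Variables).** Let $\mathbf x=\mathbf z$, where

$$z_1=n_1,\qquad z_2=\lambda(\mathbf u)z_1+n_2 .$$

The noise is Gaussian, with the following (mean, variance) pairs.

| Environment | $\lambda$ | $n_1$ | $n_2$ | $\hat n_1$ | $\hat n_2$ |
|---|---|---|---|---|---|
| $\mathbf u_0$ | 1 | (0, 1) | (0, 1) | (0, 1) | (0, 4) |
| $\mathbf u_1$ | 1 | (1, 1) | (0, 1) | (0, 1) | (2, 4) |
| $\mathbf u_2$ | 1 | (0, 2) | (0, 1) | (0, 1) | (0, 8) |
| $\mathbf u_3$ | 1 | (0, 1) | (1, 1) | (1, 1) | (0, 4) |
| $\mathbf u_4$ | 1 | (0, 1) | (0, 2) | (0, 2) | (0, 4) |
| $\mathbf v$ | 0 | (0, 1) | (0, 1) | (0, 2) | (0, 2) |

Define $\hat z_1=z_2-z_1$ and $\hat z_2=z_1+z_2$. Then

$$\hat z_1=\hat n_1,\qquad \hat z_2=\lambda(\mathbf u)\hat z_1+\hat n_2,$$

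where $\hat{\mathbf n}=(n_2,\,2n_1)$ in $\mathbf u_0,\dots,\mathbf u_4$, and $\hat{\mathbf n}=(n_2-n_1,\,n_1+n_2)$ in $\mathbf v$. In every environment $\hat n_1$ and $\hat n_2$ are jointly Gaussian and uncorrelated, hence independent. So we have an estimated model, with

$$\hat{\mathbf f}(\hat{\mathbf z})=(z_1,z_2)=\Big(\frac{\hat z_2-\hat z_1}{2},\ \frac{\hat z_1+\hat z_2}{2}\Big).$$

Both models satisfy (i), and both satisfy (iii) at $\mathbf v$. The natural parameters of $\mathcal N(\mu,\sigma^2)$ are $(\mu/\sigma^2,\,-1/(2\sigma^2))$. In either model, each of $\mathbf u_1,\dots,\mathbf u_4$ changes exactly one natural parameter, a different one each time. Thus both models satisfy (ii). Yet neither $z_i$ is a function of a single $\hat z_j$.

Here $\hat g_i^{\mathbf u}=g_i^{\mathbf u}$ for all $i$ and $\mathbf u$. Requiring the two models to share a function class, a graph, or the environments in (iii) therefore does not rescue the claim. Nor does requiring $\mathbf v$ to be among the environments in (ii), since $\boldsymbol\eta(\mathbf v)=\boldsymbol\eta(\mathbf u_0)$ lets it replace $\mathbf u_0$.

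### 3.2 Complete Identifiability Result

**Theorem 3.3.** *Suppose a true and an estimated model follow Eqs. (1)–(3). Assume (i), assume (ii) for the true model, and assume the following.*

- ***(iv)*** *Each noise variable of either model belongs to a family in Table 1. Either all are Gaussian, or the mixing functions and mechanisms are real-analytic.*
- ***(v)*** *Within each model, the mechanisms are the same in $\mathbf u_0,\dots,\mathbf u_{2\ell}$.*

*Then the estimated nodes can be relabeled so that $n_i=s_i\hat n_i+b_i$ in these environments, with constants $s_i\ne0$ and $b_i$. With these labels, assume further:*

- ***(vi)*** *The two graphs have a common topological order.*
- ***(vii)*** *Both models satisfy (iii), with the same $\mathbf v_i$.*

*Then each $z_i$ is an affine function of exactly one estimated variable: $z_i=s_i\hat z_i+c_i$ on all of $\mathcal X$.*

**Proof sketch.** Likelihood ratios between the environments in (ii) make the sufficient statistics of the two models affinely related. This identifies the noise. It follows that $z_i-s_i\hat z_i$ is a function of the variables preceding node $i$. Taking medians conditional on those variables gives, for every environment $\mathbf u$,

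$$z_i-s_i\hat z_i=g_i^{\mathbf u}(\mathrm{pa}_i)-s_i\hat g_i^{\mathbf u}(\widehat{\mathrm{pa}}_i)+c_i(\mathbf u)\quad\text{on }\mathcal X.\tag{4}$$

At $\mathbf u=\mathbf v_i$ the right side is constant. Appendices C and D contain the complete proof.

Outside $\mathbf u_0,\dots,\mathbf u_{2\ell}$, all mechanisms and noise parameters may change together. In particular, $\mathbf v_i$ need not be a single-node intervention.

**Remark 3.4 (Where the Added Assumptions Come From).** Each corresponds to a step in the proof of Liu et al. (2024a).

- Their Step I identifies the noise only for the five families of Table 1. It also takes logarithms of all densities at the same point, as though they were positive everywhere. In (iv), analyticity handles the families for which this fails.
- Their Step I subtracts identities from different environments while holding both $\mathbf x$ and the noise fixed. Assumption (v) makes this valid.
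- Their Step III relabels the nodes to match the noise, then treats both models as triangular in the same order. This is (vi).
- Assumption (vii) is imposed in the discussion of their Example 3.3. Their Step III attempts to derive it, but overlooks that the map from $\hat{\mathbf z}$ to $\mathbf z$ can cancel a dependence on parents.

Appendix G shows that none of these assumptions can be omitted.

### 3.3 Partial Identifiability Result

Equation (4) does not use (iii) or (vii), so it can be applied to one node at a time.

**Corollary 3.5.** *Assume (i), (ii) and (iv)–(vi), and fix a node $i$.*

*(a) If $g_i^{\mathbf v_i}$ is constant, then $z_i$ is an affine function of one estimated variable if and only if $\hat g_i^{\mathbf v_i}$ is constant.*

*(b) If no $g_i^{\mathbf u}$ is constant, there is an estimated model satisfying these assumptions in which $z_i$ is not a function of any single estimated variable.*

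**Proof sketch.** Part (a) is read off from Eq. (4). For (b), move $g_i^{\mathbf u_0}$ into the mixing function. See Appendix E.

### 3.4 Extension to Unknown Orders and Targets

Assumptions (vi) and (vii) relate the estimated model to the true one, so they amount to prior knowledge. They can be dispensed with when noise changes are crossed with perfect interventions.

**Corollary 3.6.** *Let the environments be all pairs $(a,l)$, where $a$ ranges over a set containing a baseline $0$ and $0\le l\le2\ell$. Assume (i), (iv), and (ii) with $\mathbf u_l=(0,l)$. Suppose that each model separately has these properties:*

- *its mechanisms depend only on $a$, and its noise parameters only on $l$;*
- *each mechanism either equals its baseline version or is constant;*
- *it satisfies (iii).*

*Then, after relabeling, $z_i=s_i\hat z_i+c_i$ with $s_i\neq0$ for every $i$.*

**Proof sketch.** The noise is identified for every $a$, with the same constants. This gives Eq. (4) without a common order, and forces the two models to intervene on the same nodes. See Appendix F.

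## 4 Conclusion

Variation in the noise, together with one parent-free environment per node, does not identify a latent additive noise model. The conclusion does hold under (iv)–(vii). It then follows from one identity, Eq. (4), which also shows exactly when an individual variable is recovered.

# Appendix

## A Limitations and Discussions

Theorem 3.3 has stronger hypotheses than Claim 3.1. Example 3.2 makes some strengthening unavoidable, but ours is not the only possible one. In particular, (v) excludes designs that redraw the mechanisms in every environment, such as the synthetic experiments of Liu et al. (2024a). We make no claim about the empirical performance of their method.

## B Related Work

**Nonlinear ICA.** The likelihood-ratio calculation in Step I below is standard (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). The mixed-derivative argument in Lemma C.2 follows Khemakhem et al. (2020) and Hyvärinen et al. (2019). Sorrenson et al. (2020) analyze the two-parameter families individually. We settle them together using limits at the endpoints of their supports.

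**Triangular Maps.** Step II is related to the rigidity of triangular monotone maps used by Xi & Bloem-Reddy (2023). Wendong et al. (2023, Theorem 4.2) use perfect single-node interventions to remove mixing with ancestors when the graph and targets are known. With additive noise, a conditional median does this job even when other mechanisms change.

**Changes in Causal Influences.** The plan of identifying the noise first and then using an environment where causal influences vanish is due to Liu et al. (2024a; 2024b; 2026). So is the construction in Corollary 3.5(b), which Liu et al. (2026) call transitivity. Example 3.2 adapts the classical rotation ambiguity of Gaussian sources (Comon, 1994). Ng et al. (2025) allow mechanisms to change in all environments. Using rank conditions on derivatives up to third order and sparsity constraints, they identify each variable up to mixing with certain parents.

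## C Definition and Lemma

**Definition C.1 (Residual Maps).** Define $\mathbf r:\mathcal X\to\mathbb R^\ell$ by

$$r_i(\mathbf x)=z_i-g_i^{\mathbf u_0}(\mathrm{pa}_i),\qquad \mathbf z=\mathbf f^{-1}(\mathbf x).$$

This is a diffeomorphism, since $\mathbf z$ is recovered smoothly from $\mathbf r$ in topological order. Put $B=\prod_i I_i$. Define $\hat{\mathbf r}$ and $\hat B$ in the same way.

**Lemma C.2.** *Let all statistics and intervals come from Table 1. Let $\psi$ be a diffeomorphism of $\mathbb R^\ell$ with $\psi(\hat B)=B$. Suppose that, for a constant matrix $\mathbf A$ and vector $\mathbf c$,*

$$\mathbf T(\psi(\mathbf y))=\mathbf A\hat{\mathbf T}(\mathbf y)+\mathbf c\qquad(\mathbf y\in\hat B).\tag{5}$$

*Then $\psi_i(\mathbf y)=s_iy_{\pi(i)}+b_i$ on $\hat B$, for a permutation $\pi$ and constants $s_i\ne0$ and $b_i$.*

*Proof.* The right side of (5) is a sum of functions of single coordinates. Applying $\partial_j\partial_k$ with $j\ne k$ therefore gives

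$$T_i''(\psi_i)\,\partial_j\psi_i\,\partial_k\psi_i+T_i'(\psi_i)\,\partial_j\partial_k\psi_i=0 .$$

By Table 1, $T_i'$ and $T_i''$ are linearly independent at every point. Hence $\partial_j\psi_i\,\partial_k\psi_i=0$. The Jacobian of $\psi$ is invertible, so it has exactly one nonzero entry in each row and column. The positions of these entries are locally constant, hence constant on the box $\hat B$. Thus $\psi_i(\mathbf y)=\phi(y_{\pi(i)})$ for a monotone bijection $\phi:\hat I_{\pi(i)}\to I_i$.

Since $\psi$ and $\psi^{-1}$ are continuous on all of $\mathbb R^\ell$, both $\phi$ and $\phi^{-1}$ send bounded sets to bounded sets. Finite endpoints therefore correspond to finite endpoints, and the two intervals are the same. By (5), each component of $T_i(\phi(t))$ is an affine function of $\hat T_{\pi(i)}(t)$. There are three cases.

- **The interval is $\mathbb R$.** Both $\phi$ and $\phi^2$ are polynomials of degree at most two, so $\phi$ is affine.
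- **The interval is $(0,\infty)$.** Here $\phi(0+)=0$ and $\phi(\infty)=\infty$. One of $\phi$ and $1/\phi$ equals $\alpha t+\beta\log t+\gamma/t+\delta$. If it is $\phi$, the limit at $0$ gives $\phi=\alpha t$. If it is $1/\phi$, the limit at $\infty$ gives $\phi=t/\gamma$.
- **The interval is $(0,1)$.** Replacing $\phi$ by $1-\phi$ if necessary, assume that it increases. Both $\log\phi$ and $\log(1-\phi)$ are linear combinations of $1$, $\log t$ and $\log(1-t)$. The limits at $1$ and at $0$ give $\phi=t^\alpha$ and $1-\phi=(1-t)^\beta$, with $\alpha,\beta>0$. Then $t^\alpha=1-(1-t)^\beta\sim\beta t$ as $t\to0$, so $\alpha=1$. ∎

## D The Proof of Theorem 3.3

We use the following consequence of (iv) twice. An identity between our functions of $\mathbf x$ that holds almost surely in one environment holds on all of $\mathcal X$. Indeed, by continuity it holds on the nonempty open set where the noise of that environment lies in $B$. For Gaussian noise this set is $\mathcal X$. Otherwise both sides are analytic on the connected set $\mathcal X$, and the identity theorem applies.

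**Step I: A likelihood ratio.** Put $\psi=\mathbf r\circ\hat{\mathbf r}^{-1}$. By (v), we have $\mathbf n=\mathbf r(\mathbf x)$ and $\hat{\mathbf n}=\hat{\mathbf r}(\mathbf x)$ in each $\mathbf u_l$. So $\psi$ carries the law of $\hat{\mathbf n}$ to the law of $\mathbf n$. Comparing the interiors of the supports gives $\psi(\hat B)=B$, and the noise densities satisfy

$$p(\psi(\mathbf y)\mid\mathbf u_l)\,|\det D\psi(\mathbf y)|=\hat p(\mathbf y\mid\mathbf u_l)\qquad(\mathbf y\in\hat B).$$

Divide by the equation for $l=0$ and take logarithms. The determinant and the factors $q_i,\hat q_i$ cancel, leaving

$$\mathbf L^\top\mathbf T(\psi(\mathbf y))=\hat{\mathbf L}^\top\hat{\mathbf T}(\mathbf y)+\mathbf k,\tag{6}$$

where $\mathbf k$ collects the normalizing constants. Since $\mathbf L$ is invertible, Lemma C.2 applies. After relabeling, $r_i=s_i\hat r_i+b_i$ almost surely in $\mathbf u_0$, and hence on $\mathcal X$. This proves the first assertion. Written out, it says

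$$d_i:=z_i-s_i\hat z_i=g_i^{\mathbf u_0}(\mathrm{pa}_i)-s_i\hat g_i^{\mathbf u_0}(\widehat{\mathrm{pa}}_i)+b_i .\tag{7}$$

**Step II: A conditional median.** Number the nodes in the common order from (vi). We claim that $\mathbf z_{<i}$ and $\hat{\mathbf z}_{<i}$ are continuous functions of each other. This is vacuous for $i=1$. If it holds for $i$, then (7) makes $d_i$ a continuous function of either vector, and $z_i=s_i\hat z_i+d_i$ gives the claim for $i+1$.

Fix any environment $\mathbf u$ and draw $\mathbf x$ from $p(\mathbf x\mid\mathbf u)$. Let $m_i$ and $\hat m_i$ be the medians of $n_i$ and $\hat n_i$ there. They are unique because each density is positive on its interval.

Condition on $\mathbf z_{<i}$, which is the same as conditioning on $\hat{\mathbf z}_{<i}$. By Eq. (2) for each model, the conditional medians of $z_i$ and $\hat z_i$ are $g_i^{\mathbf u}(\mathrm{pa}_i)+m_i$ and $\hat g_i^{\mathbf u}(\widehat{\mathrm{pa}}_i)+\hat m_i$. The conditioning fixes $d_i$, and medians commute with affine maps. So $z_i=s_i\hat z_i+d_i$ gives

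$$g_i^{\mathbf u}(\mathrm{pa}_i)+m_i=s_i\big(\hat g_i^{\mathbf u}(\widehat{\mathrm{pa}}_i)+\hat m_i\big)+d_i$$

almost surely, and hence on $\mathcal X$. This is Eq. (4), with $c_i(\mathbf u)=m_i-s_i\hat m_i$.

Now take $\mathbf u=\mathbf v_i$. By (vii) both mechanisms are constant, so $z_i=s_i\hat z_i+c_i$. Since $\hat{\mathbf z}$ ranges over $\mathbb R^\ell$ and $s_i\ne0$, no other $\hat z_j$ determines $z_i$. ∎

## E The Proof of Corollary 3.5

By Step II, $z_i=s_i\hat z_i+d_i$, where $d_i$ is a function of $\hat{\mathbf z}_{<i}$. So $z_i$ is a function of one estimated variable exactly when $d_i$ is constant. Equation (4) at $\mathbf v_i$ now proves (a).

For (b), put $\hat z_i=z_i-g_i^{\mathbf u_0}(\mathrm{pa}_i)$ and $\hat z_j=z_j$ for $j\ne i$. Rewrite Eqs. (2) and (3) in these coordinates. The resulting model has the same noise, topological order and observed distributions. It inherits (i), (iv) and (v). Here $d_i=g_i^{\mathbf u_0}(\mathrm{pa}_i)$, which is not constant. ∎

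## F The Proof of Corollary 3.6

For each $a$, apply Step I to the environments $(a,0),\dots,(a,2\ell)$. The coefficients in (6) do not depend on $a$, and $\mathbf T$ is injective. So the restriction of $\psi$ to $\hat B$ does not depend on $a$ either. One relabeling and one choice of $s_i,b_i$ therefore give

$$d_i=g_i^{a}(\mathrm{pa}_i)-s_i\hat g_i^{a}(\widehat{\mathrm{pa}}_i)+b_i\quad\text{on }\mathcal X,\text{ for every }a.\tag{8}$$

Suppose $d_i$ is not constant. Then $g_i^a$ and $\hat g_i^a$ are never both constant. By (iii), choose $a$ with $g_i^a$ constant. Then $\hat g_i^a$ is not constant, so it equals $\hat g_i^0$. Comparing (8) at $a$ and at $0$ shows that $g_i^0$ is constant.

Every true mechanism of node $i$ is therefore constant, and so no estimated mechanism of node $i$ is. This contradicts (iii) for the estimated model. ∎

## G Understanding the Added Assumptions

The true model in each example satisfies (i)–(iii).

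**The families in (iv).** Let $\ell=1$ and $x=z=n$, with density proportional to $\exp(\eta_1z^2+\eta_2\log\cosh z)$. Use three affinely independent parameter values with $\eta_1<0$. Put $\hat z=\sinh z$. Its density is proportional to

$$\exp\big(\eta_1(\operatorname{arsinh}\hat z)^2+(\eta_2-1)\log\cosh(\operatorname{arsinh}\hat z)\big),$$

which again has the form (1). All other assumptions hold, but $z$ is not affine in $\hat z$.

**Analyticity in (iv).** Let $\ell=1$ and $x=z$, with Beta noise. Take $g=0$ in three environments satisfying (ii), and $g=2$ in a fourth. Let $\hat z=\kappa(z)$, where $\kappa$ is a smooth diffeomorphism of $\mathbb R$ with $\kappa(t)=t$ on $[0,1]$ and $\kappa(t)=t+1$ on $[2,3]$. This is an estimated model with the same noise, with $\hat g=0$ in the first three environments and $\hat g=3$ in the fourth. All other assumptions hold, but no single affine relation is valid in all four environments.

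**Assumption (v).** Take the true model of Example 3.2 and put $\hat{\mathbf z}=(z_1+z_2,\ z_2-z_1)$. In each environment, regressing $\hat z_2$ on $\hat z_1$ gives a linear mechanism with independent Gaussian noise. The graph is again $1\to2$, and the slope vanishes at $\mathbf v$. The slope is $1/5$ at $\mathbf u_0$ and $1/9$ at $\mathbf u_2$, so the estimated model violates (v). Both conclusions of Theorem 3.3 fail, the first because $\hat n_1=2n_1+n_2$ in $\mathbf u_0$.

**Assumption (vi).** In Example 3.2, matching the noise exchanges the two labels, so the edges then point in opposite directions. All other assumptions hold, with $\mathbf v_1=\mathbf v_2=\mathbf v$.

**Assumption (vii).** Take the true model of Example 3.2 and put $\hat{\mathbf z}=(z_1,\ z_2-z_1)$. Then $\hat{\mathbf n}=\mathbf n$ and $\hat g_2^{\mathbf u}(\hat z_1)=(\lambda(\mathbf u)-1)\hat z_1$. Assumptions (iv)–(vi) hold. The estimated model also satisfies (iii), but at $\mathbf u_0$ rather than at $\mathbf v$, and $z_2=\hat z_1+\hat z_2$.
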